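# A Comparison Is Worth 3/π of a Similarity in Active Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a planted hierarchy on $N$ objects whose pairwise similarities are Gaussian with signal-to-noise ratio $\gamma$. We ask how many more queries are needed if, instead of reading a similarity, one may only ask which of two similarities is larger. For weak signals, the answer is less than five percent. As $\gamma\to0$, with depth $o(\ln N)$ and clusters much larger than $\ln N/\gamma^2$, the optimal numbers of queries are asymptotically $N\ln N/\gamma^2$ for real values and $\frac\pi3N\ln N/\gamma^2$ for one-bit comparisons. The main result is the lower bound. The similarities are drawn only once, so the answers are dependent, and an algorithm may sort them, select quantiles or reuse a reference pair. We prove that such reuse cannot improve the leading constant: an optimal algorithm must spend almost all of its queries on triplets whose similarities it has never touched. We also show that reuse does help for strong signals.

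## 1 Introduction

In comparison-based clustering, an algorithm learns about the data through questions such as "is $i$ more similar to $j$ than $i'$ is to $j'$?" Ghoshdastidar, Perrot and von Luxburg (2019) studied these quadruplet comparisons in the planted hierarchical model of Balakrishnan et al. (2011). In their framework the similarities are noisy and the comparisons are answered truthfully. For depth $L$, signal-to-noise ratio $\gamma$ and a fixed error probability, their active kernel method uses $O(4^Le^{8L^2\gamma^2}\gamma^{-4}N\ln N)$ comparisons. It requires clusters of size at least of order $\sqrt N$.

Other guarantees for related problems also concern the order of magnitude. Emamjomeh-Zadeh and Kempe (2018) recover a hierarchy from $O(N\ln N)$ triplets with independent errors. Perrot, Esser and Ghoshdastidar (2020) recover a bounded number of flat clusters from $O(\gamma^{-2}N\ln^2N)$ passive comparisons. When similarities can be read directly, $O(N\ln^2N)$ of them reveal all clusters down to logarithmic size (Eriksson et al., 2011; Krishnamurthy et al., 2012).

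Finer results are available when every query carries new noise. Shah et al. (2016) compare ordinal and cardinal measurements for score estimation. Teo et al. (2026) study the leading constant for active clustering of a fixed set as the error probability vanishes. Kipnis and Duchi (2017) show that adaptive one-bit measurements of independent Gaussian samples have efficiency at most $2/\pi$, the classical efficiency of the sign test.

**Motivation.** These results do not say what is lost by comparing similarities instead of reading them. The question is delicate in the framework of Ghoshdastidar et al. because one similarity can enter many comparisons. For example, their method compares everything with one reference pair. A good reference acts as a noiseless threshold, and a comparison of two sample medians summarizes many similarities at once. A lower bound has to cover all such strategies.

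**Contribution 1: A sharp lower bound for dependent comparisons.** For every $\gamma$ below an absolute constant, we show that no adaptive strategy gathers more information per query than a triplet on two unused similarities. The bound is non-asymptotic and holds at every depth. Its proof combines correlation inequalities for Gaussians conditioned on a partial order with a decomposition of the graph of comparisons.

**Contribution 2: The exchange rate between comparisons and values.** We give matching algorithms for both types of query. The ratio of the optimal costs tends to $3/\pi\approx0.955$, well above the sign-test efficiency $2/\pi\approx0.637$. For two clusters we also obtain the exact leading constant at every small fixed $\gamma$. To our knowledge, these are the first sharp constants for active comparisons in this model.

## 2 Background

In this section we recall the model and define the two query complexities.

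### 2.1 Planted hierarchical model

Let $N=2^LN_0$ with $L\ge1$. The objects are divided uniformly at random into $2^L$ clusters of size $N_0$, which form the leaves of a complete binary tree. We write $\tau$ for the resulting nested family of sets. If the least common ancestor of the clusters of $i$ and $j$ has depth $\ell_{ij}$, then
$$w_{ij}=w_{ji}\sim\mathcal N\big(\mu-(L-\ell_{ij})\delta,\ \sigma^2\big),$$
independently over pairs. We set $\gamma=\delta/\sigma>0$. Exact recovery means returning $\tau$.

### 2.2 The query models

A *value query* returns $w_{ij}$. A *comparison* returns the outcome of $w_{ij}\gtrless w_{i'j'}$. A comparison is a *fresh triplet* if its two pairs share an object and neither pair occurred in an earlier query.

Algorithms may be adaptive and randomized, and they know the model parameters. We denote by $Q_{\rm cmp}(\eta)$ and $Q_{\rm val}(\eta)$ the least expected numbers of comparisons and of value queries that give exact recovery with probability at least $1-\eta$.

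Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $d(\cdot\|\cdot)$ be the binary Kullback–Leibler divergence. Put $p=\Phi(\gamma/\sqrt2)$, $p'=\Phi(\sqrt2\gamma)$, and
$$D=d(p\|1-p)+2d(p\|\tfrac12),\qquad D'=d(p\|1-p)+d(p\|\tfrac12)+d(p\|p').$$
Let $D_1=D$, and $D_L=\min\{D,D'\}$ for $L\ge2$. Both $D$ and $D'$ are even in $\gamma$, and a Taylor expansion shows that each equals
$$\tfrac3\pi\gamma^2+O(\gamma^4).\tag{1}$$

## 3 The cost of exact recovery

We first state the lower bound, then describe the algorithm, and finally combine the two. The proofs are in the appendix.

### 3.1 A lower bound for all comparison strategies

Consider a fresh triplet $w_{ab}\gtrless w_{ac}$, where $a,b$ share a cluster and $c$ lies in the sibling cluster. The answer is "$>$" with probability $p$. Moving $a$ to the other cluster changes this to $1-p$, and moving $b$ or $c$ changes it to $\frac12$. Hence the triplet supplies total evidence $D$ about the three labels. A value query supplies $\gamma^2/2$ about each of two labels.

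**Theorem 1 (Comparisons necessary for exact recovery).** *There is an absolute constant $\gamma_0\in(0,1]$ with the following property. Let $\gamma\le\gamma_0$ and $N_0\ge1000$. Suppose that an algorithm achieves exact recovery with probability at least $1-\eta$ using $Q$ comparisons, of which $Q'$ are not fresh triplets. Then*
$$D\,\mathbf EQ-\frac{\gamma^2}{1000}\,\mathbf EQ'\ \ge\ \frac N2\Big[(1-\eta)\ln\frac{NN_0}2-\ln2\Big].\tag{2}$$
*For an algorithm that uses $Q$ value queries, the right-hand side is a lower bound on $\gamma^2\,\mathbf EQ$, for every $\gamma$.*

The theorem does not follow from a bound on each query, since a comparison of two medians can supply much more evidence than $D$. We instead split the total evidence into two parts.

The first part is $\gamma^2$ times the explained variance of the similarities. It grows in expectation by at most $\frac2\pi\gamma^2$ per query, whatever the history. The second part comes from the correlations created by the answers. A fresh triplet of the above type contributes about $\frac1\pi\gamma^2>0.318\gamma^2$ to it. We show that every other connected system of comparisons contributes at most $0.316\gamma^2$ per query.

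### 3.2 Locate and verify (LV)

We consider the regime
$$N\to\infty,\qquad\gamma\le1,\qquad L=o(\ln N),\qquad N_0\gamma^2/\ln N\to\infty,\tag{R}$$
where $\gamma$ may depend on $N$. The algorithm LV has four phases.

1. **Landmarks.** Cluster a small random sample exactly.
2. **Location.** Give every other object a provisional label by a short noisy search in the tree.
3. **Verification.** Query triplets among the provisionally labelled objects, so that each answer tests three labels. Accept the objects whose answers have the predicted frequencies.
4. **Repair.** Relabel the remaining objects by a long noisy search.

The search follows Feige et al. (1994). Separating location from verification is an idea from coding with feedback (Yamamoto and Itoh, 1979). Only the third phase contributes to the leading term.

**Theorem 2 (Exact recovery by LV).** *In regime (R), LV achieves exact recovery with probability $1-o(1)$ using at most $(1+o(1))N\ln N/D_L$ comparisons. A variant does so using at most $(1+o(1))N\ln N/\gamma^2$ value queries.*

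Compared with the guarantee of Ghoshdastidar et al., this removes the factors exponential in the depth and replaces $\gamma^{-4}$ by $\gamma^{-2}$.

### 3.3 Comparisons versus values

**Theorem 3 (Exchange rate).** *Fix $\eta\in(0,1)$. In regime (R) with $\gamma\le\gamma_0$,*
$$\frac{1-\eta-o(1)}{D}\le\frac{Q_{\rm cmp}(\eta)}{N\ln N}\le\frac{1-\eta+o(1)}{D_L},\qquad\frac{Q_{\rm val}(\eta)}{N\ln N}=\frac{1-\eta+o(1)}{\gamma^2}.$$
*In particular, the bounds on $Q_{\rm cmp}$ match if $L=1$ or $\gamma\to0$, and in all cases*
$$\frac{Q_{\rm val}(\eta)}{Q_{\rm cmp}(\eta)}=\frac3\pi+O(\gamma^2)+o(1).$$
*If $L=1$ or $\gamma\to0$, every algorithm with error at most $\eta$ and $\mathbf EQ\le(1+o(1))Q_{\rm cmp}(\eta)$ satisfies $\mathbf EQ'=o(\mathbf EQ)$.*

For weak signals, an optimal method can therefore spend only a vanishing share of its budget on sorting, on reference pairs, or on quadruplets of four distinct objects. Some restriction on $\gamma$ is necessary, because a reference pair is useful for strong signals.

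**Proposition 1 (Reuse helps for strong signals).** *Let $L=1$, and fix $\gamma>0$ and $\xi\in\mathbb R$. Exact recovery with probability $1-o(1)$ is possible using $(1+o(1))N\ln N/D_{\rm ref}$ comparisons, where $D_{\rm ref}=2d(\Phi(\xi)\|\Phi(\xi-\gamma))$.*

For $\gamma=3$ and $\xi=1$ we have $D_{\rm ref}\approx5.50>D\approx5.14$, so (2) fails. As $\gamma\to\infty$, we have $D\sim\gamma^2/4$, whereas $\xi=\sqrt\gamma$ gives $D_{\rm ref}\sim\gamma^2$.

## 4 Conclusion

For weak signals, replacing real-valued similarities by comparisons multiplies the cost of recovering a planted hierarchy by $\pi/3$. Fresh triplets are essentially the only way to attain this factor.

Two questions remain open. The constant $\gamma_0$ given by our proof is small, and we do not know at which signal-to-noise ratio reuse starts to pay. Also, for $L\ge2$ and fixed $\gamma$, our bounds differ by a factor $1+O(\gamma^2)$.

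## A Proofs of the theoretical results

We rescale so that $\sigma=1$ and $\delta=\gamma$. Throughout, $Z$ is a standard normal variable. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

### A.1 Gaussians conditioned on comparisons

A *cell* is a nonempty set of the form
$$\{w\in\mathbb R^S:\ a_e<w_e<b_e\text{ for all }e,\quad w_e<w_f\text{ for all }(e,f)\in\mathcal R\},$$
where $\mathcal R\subseteq S\times S$ and the bounds may be infinite. A *cell law* is $\mathcal N(\theta,I)$ conditioned on a cell, for any $\theta$. Exponential tilting preserves this class. So does conditioning on the values of some coordinates.

**Lemma 1 (Properties of cell laws).** *Let $w$ have a cell law with covariance $\Sigma$.*

*(a) $\Sigma\preceq I$, and $\mathbf E|u\cdot(w-\mathbf Ew)|^3\le C|u|^3$ for every $u$.*

*(b) $\Sigma_{ef}\ge0$ and $\sum_e\Sigma_{ef}\le1$.*

*(c) $\operatorname{tr}\operatorname{Cov}(\mathbf E[w\mid\mathbb I_A])\le2/\pi$ for every event $A$.*

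*(d) $\operatorname{tr}\operatorname{Cov}(\mathbf E[w\mid w_U])\le|U|$ for every $U\subseteq S$.*

*Proof.* **(a)** Let $|u|=1$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the density of $u\cdot w$ is $\phi$ times a log-concave function. Any such density is that of $h(Z)$ for a nondecreasing 1-Lipschitz function $h$ (Caffarelli, 2000). Both claims follow from $|h(Z)-h(Z')|\le|Z-Z'|$ for an independent copy $Z'$.

**(b)** We use Holley's inequality in the form of Preston (1974). If two densities satisfy $f_1(x\wedge y)f_2(x\vee y)\ge f_1(x)f_2(y)$ for all $x,y$, then $f_2$ stochastically dominates $f_1$.

The hypothesis holds for cell laws with the same $\mathcal R$ and $(\theta_1,a_1,b_1)\le(\theta_2,a_2,b_2)$. Indeed, if $x$ and $y$ lie in the first and second cells, then so do $x\wedge y$ and $x\vee y$, respectively. The logarithm of the ratio of the two sides is then $(\theta_2-\theta_1)\cdot(x\vee y-y)\ge0$.

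Thus $\mathbf Ew$ is nondecreasing in $(\theta,a,b)$. Adding $t$ to all entries of $\theta,a,b$ adds $t$ to all entries of $\mathbf Ew$. We conclude:

$(\ast)$ If every entry of $(\theta,a,b)$ increases by an amount in $[0,t]$, then so does every entry of $\mathbf Ew$.

Since $\Sigma$ is the Jacobian of $\theta\mapsto\mathbf Ew$, this proves (b).

**(c)** Write $\mathbf P(A)=1-\Phi(z)$ and $v=\operatorname{Cov}(w,\mathbb I_A)$, and assume $v\ne0$. The trace equals $|v|^2/(\Phi(z)(1-\Phi(z)))$. Take $h$ as in (a) for $u=v/|v|$. Then
$$|v|=\operatorname{Cov}(u\cdot w,\mathbb I_A)\le\operatorname{Cov}(h(Z),\mathbb I_{Z>z})\le\operatorname{Cov}(Z,\mathbb I_{Z>z})=\phi(z).$$
The first inequality holds because an upper tail maximizes the covariance among events of given probability. The second holds because $x-h(x)$ is nondecreasing.

The square $[-|z|,|z|]^2$ lies in the disc of radius $\sqrt2|z|$, so $(2\Phi(z)-1)^2\le1-e^{-z^2}$. This is equivalent to $\phi(z)^2\le\frac2\pi\Phi(z)(1-\Phi(z))$.

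**(d)** Fix $f$ and put $g_e(x)=\mathbf E[w_e\mid w_f=x]$. Given $w_f=x$, the bounds on the other coordinates are nondecreasing and 1-Lipschitz in $x$. By $(\ast)$, so is $g_e$. Hence
$$\operatorname{Var}g_e(w_f)\le\operatorname{Cov}(g_e(w_f),w_f)=\Sigma_{ef}.$$
Summing over $e$ and using (b) proves the case $|U|=1$. In general, reveal the coordinates in $U$ one at a time and use the orthogonality of martingale increments. ∎

### A.2 Breaking a graph into small pieces

**Lemma 2 (Deleting few vertices).** *There is an absolute constant $K\ge1000$ such that every connected simple graph with $m>K$ vertices and at most $q$ edges has a vertex set $U$ with $m+3|U|\le1.26\,q$ whose deletion leaves components of size at most $K$.*

*Proof.* Let $\beta$ denote the cycle rank, that is, edges minus vertices plus components. A nonplanar graph contains two vertices joined by three internally disjoint paths. If we delete one of the two, three of its neighbours remain in one component, so $\beta$ drops by at least 2. Hence any graph becomes planar after at most $\beta/2$ deletions. For our graph this is at most $(q-m+1)/2$.

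Alternatively, first delete vertices of degree at least 4 for as long as they exist, and let $q'$ edges remain. This takes at most $(q-q')/4$ deletions. A remaining component with $v$ vertices has at most $2(v-1)$ edges, so now $\beta\le q'/2$. Thus $q/4$ deletions in total also suffice.

For a suitable $K$, every planar graph on at most $m$ vertices can be broken into components of size at most $K$ by at most $m/1000$ deletions (Lipton and Tarjan, 1980). Using the better of the two procedures, we obtain
$$m+3|U|\le m+2\cdot\frac{q-m+1}2+\frac q4+\frac{3m}{1000}=\frac{5q}4+1+\frac{3m}{1000}\le1.26\,q,$$
because $q\ge m-1\ge1000$. ∎

### A.3 Proof of Theorem 1

We may assume that no query is repeated.

**We first reduce the problem to swaps.** A *swap* exchanges two objects in sibling clusters. Each hierarchy has $NN_0/2$ swaps, and they yield distinct hierarchies. Let $\mathbf P_\tau$ be the law of the algorithm's random seed and answers under $\tau$, and define
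$$J(\tau)=\frac1{N_0}\sum_{\tau'\text{ swap of }\tau}\mathrm{KL}(\mathbf P_\tau\|\mathbf P_{\tau'}).$$

Draw $\tau$ uniformly, and let $\tau'$ be a uniform swap of it. When run on $\tau$, the algorithm returns $\tau$ with probability at least $1-\eta$. When run on $\tau'$, it returns $\tau$ with probability at most $2/(NN_0)$, since $\tau$ is a uniform swap of $\tau'$. Data processing and the inequality $d(x\|y)\ge x\ln(1/y)-\ln2$ give
$$\frac2N\,\mathbf EJ(\tau)\ge(1-\eta)\ln\frac{NN_0}2-\ln2.\tag{3}$$
It remains to bound $J(\tau)$ for a fixed $\tau$.

Call a pair *inner* if its objects lie in the same cluster or in sibling clusters. Put $s_e=+1$ in the first case and $s_e=-1$ in the second. Swapping $i$ and $j$ changes only the means of inner pairs. The change is a vector $u$ with $u_e=-\gamma s_e$ if $e$ contains exactly one of $i,j$, and $u_e=0$ otherwise.

Let $M=(N_0\gamma^2)^{-1}\sum_uuu^\top$, where the sum is over swaps. Counting the swaps that affect both $e$ and $f$ gives the following.

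- $M_{ee}=2$ if $s_e=1$, and $M_{ee}=2-2/N_0$ if $s_e=-1$.
- $M_{ef}\ge0$ if $s_e=s_f$.
- $M_{ef}=-1$ if $s_e\ne s_f$ and the pairs share an object.
- $-2/N_0\le M_{ef}\le0$ if $s_e\ne s_f$ and the pairs are disjoint.

By the chain rule, each value query contributes at most $\max_e\gamma^2M_{ee}/2=\gamma^2$ to $J(\tau)$. Together with (3), this proves the claim for values.

**We next express the divergence through cell laws.** Reveal the seed and all similarities that are not inner. Swaps do not change their law, and revealing them can only increase the divergences. We condition on them from now on and average at the end.

The vector of inner similarities is $w\sim\mathcal N(\theta,I)$, and each informative query compares a coordinate with another coordinate or with a constant. Given the full transcript $T$, the vector $w$ has a cell law $\nu_T$. For a law $\nu$ on a set $S$ of inner pairs, with covariance $\Sigma_\nu$, define
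$$B(\nu)=\frac1{N_0}\sum_u\Big[\frac{|u_S|^2}2-\ln\mathbf E_\nu e^{u_S\cdot(w-\mathbf E_\nu w)}\Big],\qquad X(\nu)=B(\nu)-\gamma^2\operatorname{tr}(I-\Sigma_\nu).$$
Both quantities are additive over independent blocks, and both vanish on unconstrained coordinates.

The likelihood ratio of $T$ under $\theta+u$ against $\theta$ is $\mathbf E_{\nu_T}e^{u\cdot(w-\theta)-|u|^2/2}$. Since $\mathbf E\,\mathbf E_{\nu_T}w=\theta$, the conditional version of $J(\tau)$ equals
$$\mathbf EB(\nu_T)=\gamma^2\,\mathbf E\operatorname{tr}(I-\Sigma_{\nu_T})+\mathbf EX(\nu_T).\tag{4}$$

**We now expand $X$ on small blocks.** Let $\nu$ be a product of cell laws on blocks of size at most $K$, with $m$ coordinates in total and covariance $\Sigma$. On each block, Taylor's theorem and Lemma 1(a), applied to the tilted laws, give
$$\ln\mathbf E_\nu e^{u\cdot(w-\mathbf E_\nu w)}=\tfrac12u^\top\Sigma u+O(|u|^3).$$
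On a block we have $|u|\le\gamma\sqrt K$, and $N_0^{-1}\sum_u|u_S|^2\le2\gamma^2m$. As $K$ is absolute,
$$X(\nu)=\frac{\gamma^2}2\Big[\sum_e(M_{ee}-2)(1-\Sigma_{ee})-\sum_{e\ne f}M_{ef}\Sigma_{ef}\Big]+O(\gamma^3m).\tag{5}$$
By Lemma 1(a,b), the bracket is at most
$$2\sum_{s_e=1,\ s_f=-1}\Sigma_{ef}=\tfrac12\big(\operatorname{Var}_\nu(\mathbf 1\cdot w)-\operatorname{Var}_\nu(s\cdot w)\big).$$
Therefore
$$X(\nu)\le\frac{\gamma^2}4\big(m-\operatorname{Var}_\nu(s\cdot w)\big)+O(\gamma^3m).\tag{6}$$

**We then bound $X$ on each component.** Form the graph whose vertices are the inner pairs and whose edges are the comparisons made between them. The law $\nu_T$ is a product over its components. Call a comparison *ideal* if it is a fresh triplet between two inner pairs of opposite signs.

Consider a component with $m$ vertices and law $\nu$. Let $q\ge1$ comparisons involve its vertices, including comparisons with constants. Then $q\ge m-1$ and $m\le2q$. We claim that, for small enough $\gamma_0$,
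$$X(\nu)\le0.316\,\gamma^2q\tag{7}$$
unless the component consists of a single ideal comparison. It suffices to prove the bound $0.315\gamma^2q+O(\gamma^3q)$.

*Case 1: $m>K$.* Take $U$ from Lemma 2, and let $\nu'$ be the conditional law given $w_U$. Jensen's inequality gives
$$\ln\mathbf E_\nu e^{u\cdot(w-\mathbf E_\nu w)}\ge\mathbf E\ln\mathbf E_{\nu'}e^{u\cdot(w-\mathbf E_\nu w)}=\mathbf E\ln\mathbf E_{\nu'}e^{u\cdot(w-\mathbf E_{\nu'}w)}.$$
Hence $B(\nu)\le\mathbf EB(\nu')$, and Lemma 1(d) yields $X(\nu)\le\mathbf EX(\nu')+\gamma^2|U|$.

The law $\nu'$ is a product of point masses on $U$ and cell laws on blocks of size at most $K$. A point mass has $X=\gamma^2(M_{ee}/2-1)\le0$. Applying (6) to the other $m-|U|$ coordinates gives
$$X(\nu)\le\frac{\gamma^2}4(m+3|U|)+O(\gamma^3m)\le0.315\gamma^2q+O(\gamma^3q).$$

*Case 2: $m\le K$, and either $m\ge5$ or $q\ge m$.* Here $m\le5q/4$, so (6) suffices.

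*Case 3: $m\in\{3,4\}$ and $q=m-1$.* There is no comparison with a constant. The entries of $\theta$ differ by at most $\gamma$. Making them equal changes $\operatorname{Var}(s\cdot w)$ by $O(\gamma)$, because its derivatives in $\theta$ are third central moments, which Lemma 1(a) and Hölder's inequality bound.

With equal means, and conditionally on its full ordering, $w$ is a shifted permutation of standard normal order statistics. Up to symmetry, their covariances are as follows (Godwin, 1949).

| $m$ | $(1,1)$ | $(2,2)$ | $(1,2)$ | $(1,3)$ | $(1,4)$ | $(2,3)$ |
|---|---|---|---|---|---|---|
| 3 | 0.5595 | 0.4487 | 0.2757 | 0.1649 | – | 0.2757 |
| 4 | 0.4917 | 0.3605 | 0.2456 | 0.1580 | 0.1047 | 0.2359 |

Alternating signs minimize the variance of a signed sum. The minimum exceeds $0.79$ for $m=3$ and $0.67$ for $m=4$. By the law of total variance, $\operatorname{Var}_\nu(s\cdot w)\ge\frac12$ for small $\gamma_0$. Since $m-\frac12\le5q/4$, (6) again suffices.

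*Case 4: $m=2$, $q=1$, and the comparison is not ideal.* The two pairs have equal signs or are disjoint. The bracket in (5) is then at most $4/N_0$. This completes the proof of (7).

**Finally, we sum over the queries.** If query $t$ is ideal, let $\nu^{(t)}$ be the law of its two similarities just after the answer, and put $y_t=X(\nu^{(t)})$. The two order statistics of a standard normal pair have variance $1-1/\pi$ and covariance $1/\pi$. So, by (5) and the perturbation argument of Case 3, either answer gives
$$y_t=\Big(1-\frac1{N_0}\Big)\frac{\gamma^2}\pi+O(\gamma^3)\ge0.316\gamma^2.$$
For every other query, put $y_t=0.316\gamma^2$. By (7), we have $X(\nu_T)\le\sum_ty_t$ for every transcript.

Let $\bar w_t$ be the conditional mean of $w$ after $t$ answers. Orthogonality of martingale increments gives $\mathbf E\operatorname{tr}(I-\Sigma_{\nu_T})=\mathbf E\sum_t|\bar w_t-\bar w_{t-1}|^2$. Thus (4) is at most
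$$\mathbf E\sum_{t\le Q}\big(\gamma^2|\bar w_t-\bar w_{t-1}|^2+y_t\big).$$
Whether query $t$ is made, and whether it is ideal, is determined by the past. We bound the conditional expectation of each term.

For a query that is not ideal, Lemma 1(c) gives the bound $(2/\pi+0.316)\gamma^2<0.953\gamma^2$. By (1), $D\ge0.954\gamma^2$ for small $\gamma_0$, so this is at most $D-\gamma^2/1000$.

For an ideal query $w_{ab}\gtrless w_{ac}$, with $a,b$ in the same cluster, the two similarities are independent of the past. Apply (4) to this query alone. The conditional expectation equals $N_0^{-1}$ times the sum, over swaps, of the divergence of its answer. The probability of "$>$" changes from $p$ to $1-p$ under $N_0$ swaps, and to $\frac12$ under $2N_0-2$ swaps. The other swaps leave it unchanged. So the conditional expectation is at most $D$.

Every ideal query is a fresh triplet. Hence $\mathbf EJ(\tau)\le D\,\mathbf EQ-\gamma^2\mathbf EQ'/1000$, and (3) proves the theorem. ∎

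### A.4 Two subroutines

Let $\gamma\le1$ and $k=\lceil C_0\ln N/\gamma^2\rceil$, where $C_0$ is a large absolute constant. The sets of objects in the next two lemmas are chosen independently of the noise.

**Lemma 3 (Search).** *Suppose that $k$ correctly labelled landmarks are known in each node at depth $\ell\le L$, and let $N^{-4}\le\alpha<1$. The depth-$\ell$ node of any other object $i$ can be found with error probability at most $\alpha$, using $O((L+\ln(1/\alpha))/\gamma^2)$ comparisons among the similarities of $i$ to landmarks.*

*Proof.* To test a node with children $v_1,v_2$, query $w_{ib}\gtrless w_{ic}$ for $\lceil C/\gamma^2\rceil$ pairs of landmarks $b\in v_1$, $c\in v_2$ not yet used in this search. Each answer is "$>$" with probability at least $p$ if $i\in v_1$, at most $1-p$ if $i\in v_2$, and exactly $\frac12$ otherwise. By Hoeffding's inequality, the frequency identifies the case with probability at least $0.9$.

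We use the walk of Feige et al. (1994). Truncate the tree at depth $\ell$, attach an infinite path below each leaf, and start at the root. At an internal node, run its test and move to the indicated child. If no child is indicated, move up, or stay if at the root. At a leaf or on its path, test the parent of that leaf. Move down if the leaf is indicated, and up otherwise.

Every correct test gives one step towards the far end of the correct path. Take $n_*=\lceil5L+6\ln(1/\alpha)\rceil$ steps, for which $k$ landmarks per node suffice. With probability at least $1-e^{-0.18n_*}\ge1-\alpha$, at most $0.4n_*$ tests fail. The net progress is then at least $\ell$, so the walk ends at or below the correct leaf. ∎

**Lemma 4 (Split).** *Let $V$ consist of $m\ge k$ objects in an internal node, with at least $m/3$ in each child. Then $O(m^2)$ comparisons determine the split of $V$ with probability at least $1-N^{-4}$.*

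*Proof.* Let $\mu_0$ be the mean similarity across the two children. Select the lower quartile $w^*$ of the similarities in $V$ using $O(m^2)$ comparisons (Blum et al., 1973). The expected fraction of similarities below $\mu_0-1$ is at most $\Phi(-1)<0.16$. The expected fraction below $\mu_0+1$ is at least $\frac49\Phi(1)>0.37$. So $|w^*-\mu_0|\le1$, except with probability $2e^{-cm^2}$.

Query $A_{ij}=\mathbb I_{w_{ij}>w^*}$, and put $P_{ij}=\Phi(\mathbf Ew_{ij}-w^*)$. Then $P_{ij}$ equals some $p_0$ across the split and is at least $p_0+\kappa$ within each side, where $\kappa=\phi(2)\gamma$.

Let $x\in\{\pm1\}^V$ encode the split, let $\circ$ be the entrywise product, and write $\mathcal L(Y)=\sum_{i<j}Y_{ij}(e_i-e_j)(e_i-e_j)^\top$. For independent centred $Y_{ij}\in[-1,1]$, the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives $\mathbf P(\|\mathcal L(Y)\|\ge z)\le2me^{-z^2/(16m)}$.

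Apply this with each fixed pair in the role of the reference, conditionally on its similarity. That pair's own entry changes the norm by at most 2. A union bound shows that, except with probability $O(m^3)e^{-c\kappa^2m}$,
$$\|\mathcal L(A-P)\|<\kappa m/4\qquad\text{and}\qquad\|\mathcal L(xx^\top\circ(A-P))\|<\kappa m/4.$$

The second smallest eigenvalue of $\mathcal L(P)$ is $mp_0$. Hence the computable number $\lambda=\lambda_2(\mathcal L(A))/m+\kappa/2$ satisfies $x_ix_j(P_{ij}-\lambda)\ge\kappa/4$ for all $i\ne j$. It follows that $H=\mathcal L(xx^\top\circ(A-\lambda\mathbf 1\mathbf 1^\top))$ is positive definite on $\mathbf 1^\perp$.

This is the standard Laplacian certificate (see Bandeira, 2018). For every $Y\succeq0$ with unit diagonal,
$$\sum_{i<j}(A_{ij}-\lambda)(x_ix_j-Y_{ij})=\tfrac12\langle H,\ xx^\top\circ Y\rangle\ge0,$$
with equality only if $Y=xx^\top$. Maximizing $\sum_{i<j}(A_{ij}-\lambda)Y_{ij}$ over such $Y$ therefore recovers the split. ∎

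### A.5 Proof of Theorem 2

In regime (R), $k=o(N_0)$, and the target number of queries has order $Nk$. Fix a small $\epsilon>0$.

**To obtain landmarks,** draw disjoint random batches $\mathcal B_1,\dots,\mathcal B_L$ with $|\mathcal B_\ell|=2^{\ell+1}k$. By Chernoff's bound for sampling without replacement, with probability $1-o(1)$ every node at every depth $\ell\ge1$ contains between $4k/3$ and $8k/3$ members of $\mathcal B_\ell$. We condition on such batches.

For $\ell=1,\dots,L$, route $\mathcal B_\ell$ to depth $\ell-1$ by Lemma 3, with landmarks $\mathcal B_{\ell-1}$ and $\alpha=N^{-4}$. No routing is needed for $\ell=1$. Then split each group by Lemma 4. The total cost is $O(2^Lk^2)=o(Nk)$.

We analyse each call with the true labels as its input. By a union bound, all these calls succeed with probability $1-O(N^{-3})$, and then the actual run labels $\mathcal B_L$ correctly. We likewise analyse the later phases with the true labels of $\mathcal B_L$ as input. This requires no conditioning on the answers in the first phase.

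**To locate the objects** outside $\mathcal B_L$, apply Lemma 3 with $\alpha=2^{-L}(\ln N)^{-2}$, assigning an arbitrary label if the walk ends at an internal node. The cost is $o(Nk)$. Put $\zeta=(\ln N)^{-3/2}$. By Markov's inequality, with probability $1-o(1)$ at most $\zeta N_0$ objects in total receive a wrong label. We condition on such labels, which are independent of the similarities between objects outside $\mathcal B_L$.

**To verify the labels,** choose $n=\lfloor N_0-3k-\zeta N_0\rfloor$ members of each provisional cluster in uniformly random order. Let $r=\lceil(1+C_1\epsilon)\ln N/D_L\rceil$, so that $4r<n$ for large $N$. For sibling lists $(a_x)$ and $(b_x)$ indexed by $\mathbb Z_n$, query
$$w_{a_xa_{x+j}}\gtrless w_{a_xb_{x+2j}},\qquad w_{b_xb_{x+j}}\gtrless w_{b_xa_{x+2j}}\qquad(x\in\mathbb Z_n,\ 1\le j\le r).$$
There are at most $Nr$ queries. No similarity occurs twice, so the answers are independent given the lists.

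In a query $w_{ab}\gtrless w_{ac}$, call $a$ the anchor, $b$ the near object and $c$ the far object. Every listed object plays each role $r$ times. Accept it if, in each role, the frequency of "$>$" is within $2\epsilon\gamma$ of $p$. When its two partners are labelled correctly, the probabilities of "$>$" are as follows.

| True cluster of the object | Anchor | Near | Far |
|---|---|---|---|
| The provisional one | $p$ | $p$ | $p$ |
| Its sibling | $1-p$ | $1/2$ | $1/2$ |
| Any other | $1/2$ | $\le1-p$ | $\ge p'$ |

**Wrongly labelled partners have little effect.** Fix a list position and condition on its occupant. Its triplets involve at most $6r$ other positions, each at most six times. Any $h$ given positions all hold wrongly labelled objects with probability at most $(2\zeta)^h$.

Let $\rho=\epsilon\max\{\gamma,1/L\}$ and $h=\lceil\rho r/6\rceil$. More than $\rho r$ of these triplets contain a wrongly labelled partner with probability at most
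$$\binom{6r}h(2\zeta)^h\le(72e\zeta/\rho)^{\rho r/6}=N^{-\omega(1)},\tag{8}$$
because $\zeta/\rho\to0$ and $\rho r\ge c\epsilon\ln N$. So, with probability $1-o(1)$, this happens at no position.

Wrong partners change the probability of an answer by at most $\min\{1,L\gamma\}$. In each role, they therefore change the average probability by at most $\rho\min\{1,L\gamma\}=\epsilon\gamma$.

By Hoeffding's inequality, a correct label is rejected with probability at most $6e^{-2r\epsilon^2\gamma^2}=o(1)$. For a wrong label, we use the Chernoff bound $e^{-rd(x\|y)}$ for an average of $r$ independent Bernoulli variables with average mean $y$ to deviate as far as $x$. Multiplying over the three roles bounds the acceptance probability by
$$\exp\big(-r(D_L-C\epsilon\gamma^2)\big).$$
Here we used that the partial derivatives of $d$ are $O(\gamma)$ at the relevant arguments. Since $D_L\ge c\gamma^2$, the bound is at most $N^{-1-\epsilon}$ for large $C_1$ and small $\epsilon$. Thus, with probability $1-o(1)$, no wrong label is accepted and only $o(N)$ objects are rejected or unlisted.

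**To repair** the labels of these objects, apply Lemma 3 with $\alpha=N^{-4}$, at total cost $o(Nk)$. This search is defined for every object outside $\mathcal B_L$, whether or not it is run, and all these searches succeed with probability at least $1-N^{-3}$. Hence the adaptive choice of objects to repair does not matter.

We stop the algorithm if it exceeds its budget. Letting $\epsilon\to0$ sufficiently slowly proves the claim for comparisons.

**For value queries,** simulate each comparison in phases 1, 2 and 4 by two values. In phase 3, take $r=\lceil(1+C_1\epsilon)\ln N/\gamma^2\rceil$ and read $w_{a_xa_{x+j}}$ in every list, for $x\in\mathbb Z_n$ and $1\le j\le r$. This takes at most $Nr$ queries. Accept an object if the average of its $2r$ values is at least $\mu-2\epsilon\gamma$.

By (8) with $\rho=\epsilon$, the average for a wrongly labelled object has mean at most $\mu-(1-\epsilon)\gamma$. Its acceptance probability is at most $e^{-r(1-3\epsilon)^2\gamma^2}\le N^{-1-\epsilon}$.

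For a correctly labelled object, wrong partners lower the mean by at most $2\zeta L\gamma=o(\gamma)$ in expectation. Markov's inequality and the Gaussian tail bound show that it is rejected with probability $o(1)$. The rest of the proof is unchanged. ∎

### A.6 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* In regime (R), $\ln(NN_0/2)=(2-o(1))\ln N$, so Theorem 1 gives both lower bounds. For the upper bounds, run the algorithm of Theorem 2 with a suitable probability $1-\eta+o(1)$, and make no query otherwise. The ratio follows from (1).

If $L=1$ or $\gamma\to0$, an asymptotically optimal algorithm has $D\,\mathbf EQ=(1-\eta+o(1))N\ln N$. Then (2) gives $\gamma^2\mathbf EQ'=o(N\ln N)$, which is the last claim. ∎

*Proof of Proposition 1.* Constants in this proof may depend on $\gamma$ and $\xi$. Lemmas 3 and 4 remain valid when their parameters are set using $\min\{\gamma,1\}$. So phases 1, 2 and 4 still cost $o(N\ln N)$.

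Select the $(1-\Phi(\xi))$-quantile $w^*$ of the similarities among the landmarks of one cluster. This takes $O(k^2)$ comparisons, and $w^*\to\mu-\xi$ in probability. Use the verification design for value queries with $r=\lceil(1+C\epsilon)\ln N/D_{\rm ref}\rceil$, but compare each similarity with $w^*$. Accept an object if at least a fraction $\Phi(\xi)-3\epsilon$ of its $2r$ similarities exceed $w^*$.

By (8) with $\rho=\epsilon$, with probability $1-o(1)$ the average probability of exceeding $w^*$ is at least $\Phi(\xi)-2\epsilon$ for every correct label, and at most $\Phi(\xi-\gamma)+2\epsilon$ for every wrong one. A correct label is then rejected with probability $o(1)$. A wrong label is accepted with probability at most $e^{-r(D_{\rm ref}-O(\epsilon))}\le N^{-1-\epsilon}$. We repair as before and let $\epsilon\to0$ slowly. ∎
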